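# Testing Block-$k$ Stationarity Can Take Exponentially More Queries than Global Sparse Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan, Shen and Zheng introduced block-$k$ stationarity, a hierarchy of optimality conditions for sparse optimization whose last level, $k=n$, is global optimality. Checking level $k$ by enumeration takes $\binom nk2^k$ convex solves. We show that enumeration is essentially optimal for smooth, strongly convex losses accessed through values and gradients, even when the condition number is arbitrarily close to one.

For the $\ell_0$-regularized problem, the worst-case number of evaluations needed to certify block-$k$ stationarity is exactly $\binom nk(2^k-1)+1$. Every randomized test with a small inverse-polynomial tolerance needs a constant fraction of this number. At $k=\lfloor 2n/3\rfloor$ it has order $3^n/\sqrt n$, although $2^n$ convex solves find a global optimum. An exponential separation survives a small constant relative tolerance. Under the Strong Exponential Time Hypothesis, it also holds in running time for explicit losses made of a quadratic and squared hinges.

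We also give the exact count for the sparsity constrained problem with $2\le k\le s+1$, at points with $s$ nonzero entries. Finally, we determine, up to polynomial factors, the randomized query complexity of finding a block-$k$ stationary point of the regularized problem to small tolerance. Our hard losses are not purely quadratic.

## 1 Introduction

We study the two problems

$$\boxed{\min_x f(x)\ \text{ s.t. }\ \|x\|_0\le s}\qquad\text{and}\qquad\boxed{\min_x f(x)+\lambda\|x\|_0}\tag{1}$$

for a smooth convex loss $f$ on $\mathbb R^n$. Replacing $f(x)$ by $f(\sqrt\lambda x)/\lambda$, we take $\lambda=1$. Both problems minimize $F\triangleq f+h$, where $h$ is either the indicator $h_{\rm cons}$ of the constraint or the penalty $h_{\rm regu}\triangleq\|\cdot\|_0$.

Yuan, Shen and Zheng [1] call a point *block-$k$ stationary* if no change of at most $k$ coordinates lowers $F$. After their Definition 3, they observe that this can be checked by trying $2^k$ zero patterns in each of $\binom nk$ blocks. They also suggest that sampling blocks can replace the factor $\binom nk$ by a constant depending on the confidence.

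This enumeration looks wasteful. For $k=\lfloor 2n/3\rfloor$ it solves about $3^n$ convex problems, while (1) has only $2^n$ supports. We prove that the work is nevertheless necessary. Three lines of earlier research are related.

**▶ Hardness of the Global Problem.** Sparse least squares is NP-hard [2]. Gupte and Vaikuntanathan [3] give conditional lower bounds that nearly match the enumeration of supports. Lin, Mirrokni and Woodruff [4] prove a conditional barrier in terms of the condition number. ♠ Our bounds can exceed the total number of supports, and they hold even if a global optimum is supplied for free.

**▶ Checking Local Optimality.** Coordinate-wise and swap conditions for (1) are developed in [5, 6]. Checking local optimality is hard in nonconvex programming [7], and searching $k$-exchange neighborhoods is hard for many graph problems [8]. In a purely discrete problem, however, a neighborhood is never larger than the whole search space. ♠ A block move treats a coordinate in one of three ways: it keeps it, zeroes it, or re-optimizes it. We construct an instance in which all three choices matter.

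**▶ Query Complexity of Local Search.** Finding a local optimum on the Boolean cube takes about $2^{n/2}$ randomized queries [9, 10, 11]. The general lower bound for vertex-transitive graphs [12] is at most the square root of the number of vertices. Vavasis [13] hides paths in smooth functions to obtain continuous lower bounds. ♠ We adapt these ideas to moves of size $k$ and obtain the additional square root of the neighborhood size.

**Contributions.**

**(i)** We construct a nearly spherical loss with a block-$k$ stationary point that is tied with $\binom nk(2^k-1)$ distinct neighbors. This gives the exact size of certificates (Sections 2 and 3).

**(ii)** We show that enumeration is optimal for testing. The bound holds up to a logarithmic factor in queries at small tolerance. For $k$ proportional to $n$, it also holds conditionally for the exponent of the running time (Theorems 2–4).

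**(iii)** We give nearly matching query bounds for finding an approximate block-$k$ stationary point of the regularized problem (Theorem 5).

**Notations.** We write $[n]=\{1,\dots,n\}$, $\bar B=[n]\setminus B$ and $t_+=\max(t,0)$. The norm $\|\cdot\|$ is Euclidean, $\mathbf 1_S$ is the indicator vector of $S$, and $H$ is the binary entropy in bits.

## 2 The Query Model and the Proposed Construction

**Definition 1 (Block-$k$ Stationary Point [1]).** For feasible $x$ and $k\in[n]$, let
$$\Delta_k(x)\triangleq F(x)-\inf\{F(z):\|z-x\|_0\le k\}.$$
The point $x$ is block-$k$ stationary if $\Delta_k(x)=0$.

**Definition 2 (Loss Class).** For $0<\delta\le1$, the class $\mathcal C_\delta$ consists of the differentiable $f$ for which $\|\nabla f(0)\|\le10\sqrt n$ and $x\mapsto\nabla f(x)-2x$ is $\delta$-Lipschitz.

**Remarks.** These losses are $1$-strongly convex and $3$-smooth, with condition number at most $(2+\delta)/(2-\delta)$. The bound on $\nabla f(0)$ only fixes the scale.

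**Definition 3 (Three Tasks).** A query at $y$ returns $f(y)$ and $\nabla f(y)$, for an unknown $f\in\mathcal C_\delta$. Let $\bar x$ be a given point with $\|\bar x\|_\infty\le2$.

- A *certificate* for a block-$k$ stationary $\bar x$ is a set of points with the following property: $\bar x$ is block-$k$ stationary for every loss in $\mathcal C_\delta$ that has the same values and gradients as $f$ on this set.
- An *$\epsilon$-test* accepts if $\Delta_k(\bar x)=0$ and rejects if $\Delta_k(\bar x)>\epsilon$.
- An *$\epsilon$-search* outputs a point $x$ with $\Delta_k(x)\le\epsilon$.

Randomized algorithms must succeed with probability at least $2/3$. We count queries in the worst case.

Whenever $h=h_{\rm cons}$, we assume that $s<n$, $2\le k\le s+1$ and $\|\bar x\|_0=s$. Our bounds involve the number

$$N\triangleq\begin{cases}1+\dbinom nk(2^k-1),&h=h_{\rm regu},\\[2mm] 1+\displaystyle\sum_{1\le j\le k/2}\binom sj\binom{n-s}j\binom{s-j}{k-2j},&h=h_{\rm cons}.\end{cases}\tag{2}$$

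**▶ The Idea.** For the loss $\|x-\mathbf 1\|^2$ and $h=h_{\rm regu}$, a coordinate costs the same at $0$ as at $1$. Start from $\bar x=(1+\tau)\mathbf 1$. Moving any $k$ coordinates to any values in $\{0,1\}$ gains exactly $k\tau^2$. We bend the loss near $\bar x$, along one direction only, so that $\bar x$ gains the same amount. It then becomes stationary and is tied with all moves that zero enough coordinates.

**▶ The Hard Loss.** Choose an integer $r\in[k]$ and numbers
$$0<\tau\le\frac{\delta r}{24n},\qquad 0\le\gamma\le\tau^2.$$
Let $S=[n]$ for $h_{\rm regu}$ and $S=[s]$ for $h_{\rm cons}$. Put $\bar x=(1+\tau)\mathbf 1_S$. Let $a_i=1$ for $i\in S$ and $a_i=\sqrt{1+\tau^2}$ otherwise. Define

$$q(x)=\sum_{i\in S}(x_i-\bar x_i)^2+\sum_{i\notin S}(x_i^2-2a_ix_i),\qquad u(x)=\sum_{i\in S}(\bar x_i-x_i)-\frac{k\tau^2-\gamma}{2\tau}.$$

The constant subtracted in $u$ lies in $[0,r/2]$. We use the ramp
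$$g(t)=\tfrac32t_+^2-2(t-\tfrac12)_+^2+\tfrac12(t-1)_+^2 .$$
It equals $t_+$ outside $(0,1)$, equals $\frac32t^2$ on $[0,\frac12]$, and equals $t-\frac12(t-1)^2$ on $[\frac12,1]$. Hence $g(t)\le t_+$ everywhere, and $g'$ is $3$-Lipschitz. The hard loss is

$$f_0(x)\triangleq q(x)-\tau r\,g\big(2u(x)/r\big),\qquad F_0\triangleq f_0+h.\tag{3}$$

**▶ The Tied Neighbors.** Let $\mathcal P_r$ be the set of points $p$ such that:

- $p$ differs from $\bar x$ in exactly $k$ coordinates, and each changed coordinate $i$ equals $0$ or $a_i$;
- $p$ has at least $r$ zeros in $S$;
- $\|p\|_0=s$ in the constrained case.

Counting by the number of zeros in $S$ gives $|\mathcal P_1|=N-1$ for both problems.

## 3 Optimality Analysis

We first describe the enumeration, and then show that the construction matches it. A *face* is an affine subspace obtained by fixing some coordinates to values in $[-2,2]$.

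**Proposition 1 (Enumeration of Faces).** From any $\bar x$ as in Definition 3, one can list, without queries, at most $N$ faces $\Phi$ and numbers $c_\Phi$ with the following properties.

**(a)** Every feasible $z$ with $\|z-\bar x\|_0\le k$ lies in a listed face with $c_\Phi=h(z)$.

**(b)** If $\bar x$ is block-$k$ stationary, then $\min_\Phi f+c_\Phi\ge F(\bar x)$ for every listed face, and $\bar x$ minimizes $f$ on one of them.

*Proof.* Let $S=\operatorname{supp}\bar x$. First list $\Phi_0=\{z:z_{\bar S}=0\}$ with $c_{\Phi_0}=h(\bar x)$. At a stationary $\bar x$ the gradient vanishes on $S$, so $\bar x$ minimizes $f$ on $\Phi_0$.

For $h_{\rm regu}$, take every $B$ of size $k$ and every $Z\subseteq B$ other than $B\setminus S$. List the face $\{z:z_Z=0,\ z_{\bar B}=\bar x_{\bar B}\}$ with $c_\Phi=|S\setminus B|+k-|Z|$. Given $z$ as in (a), choose $B$ containing its changed coordinates, and let $Z$ be its zero set within $B$. If $Z=B\setminus S$, then $\operatorname{supp}z=S$ and $\Phi_0$ works. Otherwise the face of $(B,Z)$ works.

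For $h_{\rm cons}$, take $1\le j\le k/2$, sets $Z\subseteq S$ and $A\subseteq\bar S$ of size $j$, and $E\subseteq S\setminus Z$ of size $k-2j$. List, with $c_\Phi=0$, the face that is zero on $Z$, free on $A\cup E$, and equal to $\bar x$ elsewhere. Given $z$ as in (a), let $A=\operatorname{supp}z\setminus S$ and $j=|A|$. If $j=0$, then $z\in\Phi_0$. Otherwise feasibility provides a set $Z$ of $j$ zeros in $S$. At most $k-2j$ further coordinates change, all in $S\setminus Z$. They fit in a set $E$ because $k-2j\le s-j$.

In both cases, every point $z$ of a face other than $\Phi_0$ satisfies $\|z-\bar x\|_0\le k$ and $h(z)\le c_\Phi$. This gives (b). ∎

**Proposition 2 (Simultaneous Ties).** The loss (3) has the following properties.

**(a)** If $\nabla\psi$ is $(\delta/2)$-Lipschitz and $\nabla\psi(\bar x)=0$, then $f_0+\psi\in\mathcal C_\delta$.

**(b)** If $z$ is feasible and agrees with $\bar x$ outside a set $B$ of size $k$, then
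$$F_0(z)-F_0(\bar x)\ge\min\Big\{0,\ \sum_{i\in B,\ z_i\ne0}(z_i-a_i)^2-\gamma\Big\}.$$

**(c)** Every $p\in\mathcal P_r$ satisfies $F_0(p)=F_0(\bar x)-\gamma$.

*Proof.* **(a)** The Hessian of $q$ is $2I$. The gradient of the second term in (3) has Lipschitz constant at most
$$\tau r\cdot3\cdot\frac{4n}{r^2}\le\frac\delta2 .$$
Since $u(\bar x)\le0$, we have $f_0(\bar x)=0$ and $\nabla f_0(\bar x)=\nabla q(\bar x)$. Therefore
$$\|\nabla(f_0+\psi)(0)\|\le\|\nabla q(\bar x)\|+3\|\bar x\|\le9\sqrt n .$$

**(b)** Let $Z=\{i\in S:z_i=0\}$ and $A=\{i\notin S:z_i\ne0\}$. For both problems, $|A|\le|Z|$ and
$$e\triangleq h(z)-h(\bar x)+|Z|-|A|\ge0 .$$
From $g(t)\le t_+$ we get $f_0\ge\min\{q,\ q-2\tau u\}$. For the first of these two functions,
$$q(z)+h(z)-h(\bar x)\ge e+(2\tau+\tau^2)|Z|-\tau^2|A|\ge0 .$$
For the second, distribute the constant $k\tau^2$ equally over $B$ and complete the squares:
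$$q(z)-2\tau u(z)=\sum_{i\in B\cap S}(z_i-1)^2+\sum_{i\in B\setminus S}\big[(z_i-a_i)^2-1\big]-\gamma .$$
Separating the zero coordinates gives
$$q(z)-2\tau u(z)+h(z)-h(\bar x)=\sum_{i\in B,\ z_i\ne0}(z_i-a_i)^2+e+\tau^2|B\setminus(S\cup A)|-\gamma .\tag{4}$$
This proves (b).

**(c)** On $S$ we have $p_i\le\bar x_i$, and at least $r$ of these entries vanish. So $u(p)\ge r/2$ and $f_0(p)=q(p)-2\tau u(p)$. Take $B$ to be the set of changed coordinates. Every term on the right of (4) then vanishes except $-\gamma$. ∎

For $\gamma=0$, the point $\bar x$ is thus block-$k$ stationary and tied with all of $\mathcal P_r$. We now break one tie by hiding a small bump, a classical device from [14]. Let $\varphi(x)=(1-\|x\|^2)_+^2$. Its gradient is continuous, and inside the unit ball its Hessian is $8xx^{\mathsf T}-4(1-\|x\|^2)I$. Hence $\nabla\varphi$ is $8$-Lipschitz.

**Proposition 3 (Hidden Improvements).** Let $\gamma=0$, $\tau=\delta r/(24n)$, and let $0\le D<n$ be an integer. Let $\mathcal Q\subseteq\mathcal P_r$ be nonempty, with any two of its points differing in more than $D$ coordinates. Then there are pairwise disjoint closed balls centered at the points $y\in\mathcal Q\cup\{\bar x\}$, and losses $f_y\in\mathcal C_\delta$, such that $f_y=f_0$ outside the ball around $y$ and, for the loss $f_y$,
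$$\Delta_k(\bar x)>10^{-5}\,\delta^3r^2(D+1)/n^2 .$$

*Proof.* Use the radius $R=\tau\sqrt{D+1}/3$, which is at most $\sqrt r/72$. Where two points of $\mathcal Q$ differ, they differ by at least $\tau$, so their distance is at least $3R$. Their distance from $\bar x$ is at least $\sqrt r$. The balls are therefore disjoint.

Put
$$\epsilon_0=\frac{\delta R^2}{16}=\frac{\delta^3r^2(D+1)}{82944\,n^2},$$
and define
$$f_p=f_0-\epsilon_0\,\varphi\Big(\frac{\cdot-p}R\Big)\quad(p\in\mathcal Q),\qquad f_{\bar x}=f_0+\epsilon_0\,\varphi\Big(\frac{\cdot-\bar x}R\Big).$$
These losses lie in $\mathcal C_\delta$ by Proposition 2(a). By Proposition 2(c), each has a point of $\mathcal Q$ that improves on $\bar x$ by $\epsilon_0$. ∎

**Theorem 1 (Exact Size of Certificates).** For every $\delta\in(0,1]$ and both problems, every block-$k$ stationary point as in Definition 3 has a certificate with at most $N$ points. For some loss in $\mathcal C_\delta$ and some such point, every certificate has at least $N$ points.

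*Proof.* Take the minimizers of $f$ on the faces of Proposition 1. One of them is $\bar x$. A convex loss with the same values and gradients at these points has the same minimum on every face, and the same value at $\bar x$. By Proposition 1, $\bar x$ is stationary for that loss too.

Conversely, apply Proposition 3 with $r=1$, $D=0$ and $\mathcal Q=\mathcal P_1$. A certificate for $f_0$ must meet each of the $N$ disjoint balls. ∎

**A Running Example.** Table 1 evaluates $N$ for $n=6$ and $s=4$, the dimensions of the example in [1]. The conditions become stronger as $k$ grows, but their cost is not monotone. For comparison, $64$ and $15$ convex solves find the respective global optima.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ | $k=6$ |
|---|---|---|---|---|---|---|
| $h_{\rm regu}$ | 7 | 46 | 141 | 226 | 187 | 64 |
| $h_{\rm cons}$ | – | 9 | 25 | 31 | 21 | – |

*Table 1: Worst-case size of a smallest certificate of block-$k$ stationarity.*

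## 4 Complexity Analysis

We now turn to algorithms. The two longer proofs are in the Appendix.

Our upper bounds use one standard fact. On a face, start with the free coordinates at zero and run gradient descent with step $1/3$. The initial gradient has norm at most $16\sqrt n$, so the initial error is at most $128n$. Each step multiplies the error by at most $2/3$. Thus one face is minimized to accuracy $\epsilon$ with $O(\log(2+n/\epsilon))$ queries. In particular, $O(2^n\log(2+n/\epsilon))$ queries solve (1) globally to accuracy $\epsilon$.

**Theorem 2 (Query Complexity of Testing).** The following hold for both problems.

**(a)** There is a deterministic $\epsilon$-test with $O(N\log(2+n/\epsilon))$ queries.

**(b)** If $\epsilon\le10^{-5}\delta^3/n^2$, every randomized $\epsilon$-test needs at least $(N-1)/3$ queries.

*Proof.* **(a)** Minimize $f$ to accuracy $\epsilon$ on each face of Proposition 1. Reject exactly when a computed point $z\in\Phi$ has $f(z)+c_\Phi<F(\bar x)$. A stationary point is accepted by part (b) of that proposition. A point with $\Delta_k>\epsilon$ is rejected by part (a).

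**(b)** Apply Proposition 3 with $r=1$, $D=0$ and $\mathcal Q=\mathcal P_1$. The test accepts $f_0$ with probability at least $2/3$, and each $f_p$ with probability at most $1/3$. With the same random bits, the two runs coincide unless the run on $f_0$ queries the ball around $p$. So that run queries each ball with probability at least $1/3$. The balls are disjoint, so it makes at least $|\mathcal Q|/3$ queries in expectation. ∎

**Remarks.** **(i)** For $h_{\rm regu}$ and $k=\lfloor\rho n\rfloor$, we have $N=2^{(H(\rho)+\rho+o(1))n}$. This is exponentially larger than $2^n$ for every fixed $\rho\in[0.23,1)$. For $\rho=2/3$ it is $\Theta(3^n/\sqrt n)$.

**(ii)** For $h_{\rm cons}$ with $n=2s$, $k=s$ and $3\mid s$, the term $j=s/3$ in (2) exceeds $2.38^n$ for large $n$. Again there are fewer than $2^n$ supports.

**(iii)** No bounded-error test can inspect a number of blocks independent of $n$. The proof also applies to any oracle whose answer depends only on $f$ in an arbitrarily small neighborhood of the query.

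The separation does not rely on a tiny tolerance.

**Theorem 3 (Testing with a Large Tolerance).** Let $h=h_{\rm regu}$, let $0\le D<n$ be an integer, and let $\epsilon\le10^{-6}\delta^3k^2(D+1)/n^2$. Every randomized $\epsilon$-test needs at least
$$\frac{\binom nk2^k}{6\sum_{i\le D}\binom ni2^i}$$
queries. In particular, for every $\eta\in(0,1)$ there is $c=c(\eta,\delta)>0$ such that, for $k=\lfloor2n/3\rfloor$ and large $n$, every $cn$-test needs $(3-\eta)^n$ queries.

*Proof.* Take $r=\lceil k/2\rceil$, so that $|\mathcal P_r|\ge\binom nk2^{k-1}$. Build $\mathcal Q$ greedily: pick a point of $\mathcal P_r$, discard all points within Hamming distance $D$ of it, and repeat. Coordinates take three values, so each round removes at most $\sum_{i\le D}\binom ni2^i$ points. Proposition 3 and the argument of Theorem 2(b) give the bound $|\mathcal Q|/3$.

For the last claim take $D=\lfloor c'n\rfloor$ with $c'<1/2$ small enough. The sum is then at most $2^{(H(c')+c')n}$. ∎

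**Remarks.** In these instances $F\ge0$ and $F(\bar x)=n$. The hidden block move therefore lowers the objective by a constant fraction.

Next we replace the oracle by an explicit formula. A *squared-hinge loss* is a function
$$f(x)=x^{\mathsf T}Qx+\langle c,x\rangle+c_0+\sum_jw_j\big(\langle b_j,x\rangle-t_j\big)_+^2$$
with rational data, $Q\succ0$ and $w_j>0$. The Strong Exponential Time Hypothesis (SETH) [15] states that for every $\eta>0$ there is a width $d$ such that satisfiability of $d$-CNF formulas in $\nu$ variables cannot be decided in time $2^{(1-\eta)\nu}\operatorname{poly}(\nu)$.

**Theorem 4 (Running Time for Explicit Losses).** Assume SETH, and fix rational $\rho,\delta\in(0,1]$ and $\eta\in(0,1)$. Let $h=h_{\rm regu}$ and $k=\lfloor\rho n\rfloor$. No algorithm decides block-$k$ stationarity for squared-hinge losses in $\mathcal C_\delta$ in time
$$\Big(\tbinom nk2^k\Big)^{1-\eta}\operatorname{poly}(\ell),$$
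where $\ell$ is the input length. This holds even if $\Delta_k(\bar x)$ is promised to be either $0$ or at least $\ell^{-O(1)}$.

**Remarks.** Minimizing a squared-hinge loss on a face is a convex quadratic program, which can be solved exactly in polynomial time [16]. So the global problem takes time $2^n\operatorname{poly}(\ell)$. Under SETH, testing level $\lfloor2n/3\rfloor$ cannot be done in time $2.99^n\operatorname{poly}(\ell)$.

Our last theorem concerns the task addressed by the algorithm of [1].

**Theorem 5 (Query Complexity of Searching).** Let $h=h_{\rm regu}$ and $V\triangleq\sum_{i\le k}\binom ni$.

**(a)** For $0<\epsilon<1$, there is a randomized $\epsilon$-search whose number of queries is
$$O\Big(V\min\big\{n/\epsilon,\ \sqrt{2^n/V}\big\}\log(2+n/\epsilon)\Big).$$

**(b)** If $n$ exceeds an absolute constant and $0<\epsilon\le\delta/n^5$, the number of queries of every randomized $\epsilon$-search is at least
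$$\frac{V}{4n^9}\min\big\{\delta/\epsilon,\ \sqrt{2^n/V}\big\}.$$

**Remarks.** For fixed $\delta$, the bounds agree up to a polynomial in $n$ and $\log(1/\epsilon)$. At high accuracy the cost is $\sqrt{2^nV}$ up to such factors. Part (b) covers block decomposition with any rule for choosing working sets, provided the loss is accessed through queries.

## 5 Discussions

**▶ A global solver does not help.** Consider the losses $f_0$ and $f_p$ in Theorem 2(b), with $h=h_{\rm regu}$ and $k<n$. For $T\ne[n]$, they all equal $\|x-\mathbf 1\|^2-(n-k)\tau^2$ near $\mathbf 1_T$. Indeed, $u(\mathbf 1_T)>1/2$, and every $p$ has a coordinate equal to $1+\tau$, so $\|p-\mathbf 1_T\|\ge\tau>R$. Hence $\mathbf 1_T$ minimizes each of them on the support $T$, while $\bar x$ does so on the full support. The lower bound therefore persists when the minimizers and minimum values on all $2^n$ supports are given in advance.

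**▶ A stronger condition is cheaper.** One can re-optimize all nonzero coordinates on every support within Hamming distance $k$ of the current one, in the spirit of the full-swap minima of [6]. A point that none of these solves improves is block-$k$ stationary. This check uses only $V\le2^n$ convex solves. It does not contradict Theorem 2, because it rejects some block-$k$ stationary points. It can still serve as a stopping rule, since each rejection produces a better point.

**▶ When the objective is quadratic.** Our lower bounds do not cover pure least squares, and there the base $3$ can be improved. Let $f\in\mathcal C_\delta$ be an explicit quadratic and $h=h_{\rm regu}$.

Fix the set $E$ of re-optimized coordinates, and write every other coordinate as $(1-\zeta_i)\bar x_i$ with $\zeta_i\in\{0,1\}$. Minimize $f$ over the coordinates in $E$, charge $1$ for each of them and for every other nonzero coordinate, and subtract $F(\bar x)$. The result is a quadratic polynomial in $\zeta$ with coefficients bounded by $\operatorname{poly}(n)$. Its minimum over all $E$ and all $\zeta$ with $\sum_i\zeta_i\le k-|E|$ is $-\Delta_k(\bar x)$.

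Round the coefficients so that the total error is at most $\epsilon/3$. Enforce each possible value of $\sum_i\zeta_i$ in turn by a squared penalty. Williams [17] minimizes a quadratic polynomial over $\{0,1\}^t$, with integer coefficients bounded by $W$, in time $2^{2.38t/3}\operatorname{poly}(t,W)$. Summing over $E$ gives an $\epsilon$-test with running time
$$(1+2^{2.38/3})^n\operatorname{poly}(\ell,1/\epsilon)\le2.74^n\operatorname{poly}(\ell,1/\epsilon).$$
We do not know whether the base $2$ is attainable for quadratics.

## 6 Conclusions

For well-conditioned smooth losses given by an oracle, the enumeration that defines block-$k$ stationarity is also essentially the cheapest way to verify it to small tolerance. The factors $\binom nk$ and $2^k$ are necessary together. As a result, the middle levels of the hierarchy cost exponentially more to test than the global problem costs to solve. The exact running-time exponent for least squares remains open.

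# Appendix

Section A gives a lemma on random walks. Sections B and C prove Theorems 4 and 5.

## A A Useful Lemma

Let $v_0=0$ and $v_t=v_{t-1}\oplus\xi_t$ for $1\le t\le M$. The steps $\xi_t$ are independent and uniform among the $V$ Boolean vectors of weight at most $k$. Define
$$w_t(v)=\begin{cases}\max\{i\le t:v_i=v\},&v\in\{v_0,\dots,v_t\},\\-\|v\|_0,&\text{otherwise},\end{cases}$$
and put $w=w_M$. Hiding a random walk in this way follows [9, 10].

**Lemma 1.** Let $n\ge2$, $J=\max\{1,\lfloor V/n^4\rfloor\}$ and $M=Pn^3+1$, where $P\ge1$ is an integer with $P^2Jn^4\le2^n$. A deterministic algorithm making $PJ$ queries to $w$ queries $v_M$ with probability at most $2^{-n/2}+8/n$.

*Proof.* Let $\pi(t)$ be the largest point probability of a sum of $t$ steps. Clearly $\pi(t)\le1/V$ for $t\ge1$.

Consider a nontrivial character of $\{0,1\}^n$, and a coordinate $i$ on which it depends. Pair each step having $i$th bit $1$ with the step obtained by clearing that bit. The character cancels on each pair. The paired steps have total probability $2\,\mathbb E\|\xi_1\|_0/n\ge1/n$. So every nontrivial Fourier coefficient has modulus at most $1-1/n$. Fourier inversion gives
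$$\pi(t)\le2^{-n}+(1-1/n)^t\le2^{1-n}\qquad(t>n^2).$$

Split the queries into $P$ phases of length $J$. Let $E_i$ be the event that all answers in the first $i$ phases are at most $in^3$. We bound $\Pr(E_{i-1}\setminus E_i)$.

Put $t_0=(i-1)n^3$. Call an answer in phase $i$ a *record* if it exceeds $t_0$ and all earlier answers. Suppose that $E_{i-1}$ holds, and that the first $m$ records occur at specified positions $j_1<\dots<j_m$ with specified values $t_1<\dots<t_m$.

All answers before position $j_l$ are at most $t_{l-1}$. Also, $w(v)\le t$ implies $w_t(v)=w(v)$. Hence query $j_l$ is the query that the algorithm would make at that position when run on $w_{t_{l-1}}$. That query depends only on $v_0,\dots,v_{t_{l-1}}$, and it must equal $v_{t_l}$. Conditioning successively on these prefixes bounds the probability of the specified records by
$$\prod_{l\le m}\pi(t_l-t_{l-1}).$$

Call record $l$ *short* if $t_l-t_{l-1}\le n^2$, and *long* otherwise. Summing over its position and increment, a short record contributes a factor at most $\alpha=Jn^2/V$. A long record contributes at most $\beta=2JM/2^n$.

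On $E_{i-1}\setminus E_i$, either the phase has $n$ initial records that are all short, or a long record follows fewer than $n$ short ones. If $J>1$, then $\alpha\le1/2$, and
$$\Pr(E_{i-1}\setminus E_i)\le\alpha^n+\beta\sum_{m\ge0}\alpha^m\le2^{-n}+2\beta .$$
If $J=1$, the only record must be long, and the same bound holds.

Summing over the phases and using $M\le2Pn^3$ gives
$$\Pr(E_P\text{ fails})\le P2^{-n}+8P^2Jn^3/2^n\le2^{-n/2}+8/n .$$
On $E_P$ every answer is less than $M=w(v_M)$, so $v_M$ is not queried. ∎

## B Proof of Theorem 4

*Proof.* We reduce from a $d$-CNF formula in $\nu$ variables. We group Boolean variables to pass to a ternary alphabet, as in [18].

**Parameters.** Fix a large integer $m$ for which $\rho m/2$ is a positive integer. Consider the words of length $m$ over three letters with frequencies $(1-\rho,\rho/2,\rho/2)$. By the standard bound on type classes, there are at least $2^{(H(\rho)+\rho)m}/(m+1)^2$ such words. For large $m$ there are therefore at least $2^b$ of them, for some integer
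$$b\ge(1-\eta/2)(H(\rho)+\rho)m .$$

Use $n=m(\lceil\nu/b\rceil+1)$ coordinates, split into chunks of length $m$. Then $k=\rho n$. Let $K=\lceil24n/\delta\rceil$, and take $r=1$ and $\tau=1/K$ in (3). The parameter $\gamma$ is chosen below. In the coordinates $y(x)=K(\bar x-x)$, the values $1+\tau$, $1$, $0$ become $0$, $1$, $K+1$.

Let $\Pi\subseteq\{0,1,K+1\}^m$ consist of the words with $\rho m/2$ entries equal to $1$ and $\rho m/2$ entries equal to $K+1$. Reserve the first chunk. Every other chunk represents up to $b$ Boolean variables through a fixed surjection $\Pi\to\{0,1\}^b$.

**Linear inequalities.** Impose the following conditions, writing each equation as two inequalities.

1. The first chunk equals a fixed word $\sigma_0\in\Pi$.
2. Every chunk has sum $\rho m(K+2)/2$.
3. For each clause, let $I$ be the union of the chunks holding its variables. For every tuple $\sigma$ of words of $\Pi$ on these chunks that falsifies the clause, require $\langle\sigma,y_I\rangle\le\|\sigma\|^2-1$.

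Let $y\in\{0,1,K+1\}^n$. Since $m\le K$, the sum of a chunk determines its letter counts. So condition 2 says that all chunks lie in $\Pi$. All tuples of such words on $I$ have the same norm, so an inequality in condition 3 fails exactly when $y_I=\sigma$. Thus the system has a ternary solution if and only if the formula is satisfiable. Every ternary solution has sum $Y=k(K+2)/2$.

Replace each inequality $\langle c_j,y\rangle\le e_j$ by its homogeneous version
$$L_j(y)\triangleq Y\langle c_j,y\rangle-e_j\langle\mathbf 1,y\rangle\le0 .$$
This does not change the nonzero ternary solutions. Indeed, the homogeneous form of condition 1 makes the first chunk equal to $t\sigma_0$, where $t=\langle\mathbf 1,y\rangle/Y>0$. Both $t$ and $t(K+1)$ must lie in $\{1,K+1\}$, so $t=1$. The forms $L_j$ have integer coefficients, so a violated one has value at least $1$ at a ternary point.

**The loss.** Let $\Lambda\ge1$ be an integer bounding both the number of forms and the Lipschitz constants of the maps $x\mapsto L_j(y(x))$. The number of forms is polynomial in $\nu$ for fixed $d$, and the Lipschitz constants are $n^{O(1)}$. So we may take $\Lambda=\ell^{O(1)}$. Put
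$$\mu=\frac{\delta}{4\Lambda^3},\qquad\gamma=\min\{\tau^2,\mu/4\},\qquad f=f_0+\mu\sum_jL_j(y(\cdot))_+^2 .$$
The added term and its gradient vanish at $\bar x$. That gradient has Lipschitz constant at most $2\mu\Lambda^3=\delta/2$. Hence $f\in\mathcal C_\delta$ by Proposition 2(a).

Moreover,
$$f_0=\|x-\bar x\|^2-6\tau u_+^2+8\tau(u-\tfrac14)_+^2-2\tau(u-\tfrac12)_+^2 .$$
Apply $-t_+^2=(-t)_+^2-t^2$ to the two negative terms. The resulting quadratic part is positive definite because $8\tau n<1$. So $f$ is a squared-hinge loss, and it is computable in polynomial time.

**Correctness.** Suppose the formula is satisfiable. A ternary solution $y$ gives a point $p=\bar x-\tau y\in\mathcal P_1$ at which the added term vanishes. Proposition 2(c) yields $\Delta_k(\bar x)\ge\gamma$.

Suppose it is unsatisfiable, and let $z$ agree with $\bar x$ outside a set $B$ of size $k$. Obtain $p$ from $z$ by replacing every nonzero entry in $B$ by $1$. Then $y(p)$ is a nonzero ternary vector, so $L_j(y(p))\ge1$ for some $j$. We use Proposition 2(b) in two cases.

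- If $\|z-p\|^2\ge\gamma$, then $F(z)\ge F_0(z)\ge F(\bar x)$.
- Otherwise $L_j(y(z))\ge1-\Lambda\sqrt\gamma\ge1/2$, so $F(z)\ge F(\bar x)-\gamma+\mu/4\ge F(\bar x)$.

Hence $\Delta_k(\bar x)=0$.

**Running time.** We have
$$\tbinom nk2^k\le2^{(H(\rho)+\rho)n}=O\big(2^{\nu/(1-\eta/2)}\big),$$
and $(1-\eta)/(1-\eta/2)\le1-\eta/2$. An algorithm as in the theorem would decide $d$-CNF satisfiability in time $2^{(1-\eta/2)\nu}\operatorname{poly}(\nu)$ for every $d$. This contradicts SETH. ∎

## C Proof of Theorem 5

*Proof.* **(a)** For $T\subseteq[n]$, let $x^T$ be the output of gradient descent on the face $\{z:z_{\bar T}=0\}$, run to accuracy $\epsilon/2$. Put $G(T)=f(x^T)+|T|$. From any starting set, repeatedly move to a set within Hamming distance $k$ that lowers $G$ by more than $\epsilon/2$. Each round uses at most $V$ evaluations of $G$.

Suppose the process stops at $T$. Then $\operatorname{supp}x^T=T$, since removing an unused index would lower $G$ by at least $1-\epsilon/2>\epsilon/2$. If $\|z-x^T\|_0\le k$, then $\operatorname{supp}z$ is within Hamming distance $k$ of $T$, and
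$$F(z)\ge G(\operatorname{supp}z)-\epsilon/2\ge G(T)-\epsilon=F(x^T)-\epsilon .$$
So $\Delta_k(x^T)\le\epsilon$.

All values of $G$ lie in $[f(0)-50n,\ f(0)+n]$. Hence there are $O(n/\epsilon)$ rounds, which gives the first bound.

For the second, use the warm start of Aldous [9]. Sample $m=\lceil\sqrt{2^nV}\rceil$ sets uniformly, and start from the best. The expected number of sets with a strictly smaller value is at most
$$\sum_{i=1}^{2^n}(1-i/2^n)^m\le\frac{2^n}{m+1}.$$
The expected number of evaluations of $G$ is therefore $O(\sqrt{2^nV})$. Stopping at three times this bound gives success probability at least $2/3$, by Markov's inequality.

**(b)** Take $J$ as in Lemma 1, and set
$$P=\Big\lfloor\min\Big\{\frac{\delta}{\epsilon n^5},\ \sqrt{\frac{2^n}{Jn^4}}\Big\}\Big\rfloor,\qquad M=Pn^3+1,\qquad\mu=\frac\delta{72M}.$$
For large $n$ we have $Jn^4\le\max\{V,n^4\}\le2^n$, so $P\ge1$. For large $n$ we also have
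$$\mu\ge\epsilon n^2/144>(9n+1)\epsilon .$$
Define
$$f(x)=\|x-\mathbf 1\|^2-\mu\sum_{v\in\{0,1\}^n}w(v)\,\varphi\big(3(x-v)\big).$$
The bumps have disjoint supports and $|w|\le M$, so $f\in\mathcal C_\delta$. A query to $f$ can be answered with at most one query to $w$. At a Boolean point $v$ we have $F(v)=n-\mu w(v)$, and $\nabla f(v)$ vanishes on $\operatorname{supp}v$.

Let $\Delta_k(x)\le\epsilon$, and let $v$ be the indicator vector of $T=\operatorname{supp}x$. We claim that $v=v_M$.

A gradient step in one coordinate $i\in T$ lowers $F$ by at least $|\nabla_if(x)|^2/6$. Hence $\|\nabla_Tf(x)\|^2\le6n\epsilon$. Since $v$ minimizes $f$ on this support, strong convexity gives
$$\|x-v\|^2\le6n\epsilon,\qquad F(x)\ge F(v).$$

Suppose $v\ne v_M$. Then some $v'$ within Hamming distance $k$ has $w(v')\ge w(v)+1$. If $v$ is on the walk, take the successor of its last visit. Otherwise clear one of its bits.

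Let $x'$ equal $v'$ where $v$ and $v'$ differ, and equal $x$ elsewhere. Then $\|x'-x\|_0\le k$, $\operatorname{supp}x'=\operatorname{supp}v'$ and $\|x'-v'\|\le\|x-v\|$. Smoothness yields
$$F(x')\le F(v')+9n\epsilon\le F(x)-\mu+9n\epsilon<F(x)-\epsilon .$$
This contradiction proves the claim.

Now suppose an $\epsilon$-search makes fewer than $PJ$ queries. With one more query, at the support of its output, it queries $v_M$ with probability at least $2/3$. Fixing its random bits contradicts Lemma 1 for large $n$.

So at least $PJ$ queries are needed. Since $V/(2n^4)\le J\le V$,
$$PJ\ge\frac V{4n^9}\min\big\{\delta/\epsilon,\ \sqrt{2^n/V}\big\}.\qquad∎$$
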